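# FEEDBACK-TUNED α-GRPO: SHARP RATES OF REWARD LOSS AND A THRESHOLD AT GROUP SIZE SIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

α-GRPO rescales advantages by a power of the group's reward variance, and each fixed exponent α ascends its own objective. We determine what survives when the exponent is tuned by feedback, $\alpha=1-\delta\lambda(s)$. Here $s$ is the population value of a function of a group's success count, and $\lambda$ is smooth with nonvanishing derivative. Rewards are binary, training is on-policy SGD, and scores are bounded and Lipschitz. Apart from sampling noise and a one-time loss $O(\delta)$, the worst-case rate of reward loss has exact order $\delta^{2m}$ as $\delta\to0$. The order $m\in\{1,2,3,\infty\}$ depends only on the statistic and the group size $G$. The fraction of mixed groups has $m=1$ for $G\ge4$, so the known bias argument is tight for it. The mean reward has $m=3$ for $G\ge6$, and causes no persistent loss for $G\le5$. Strong feedback fails too. For $G\ge6$, setting α equal to the mean reward drives a suitable one-parameter log-linear policy almost surely to arbitrarily low reward under Robbins–Monro stepsizes. Idealized versions of BNPO and FADE have similar counterexamples. Interpolating between two estimators, instead of two exponents, restores an objective for every $G$.

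## 1 INTRODUCTION

Group-based methods such as GRPO (Shao et al., 2024) weight a prompt according to how often it is solved. With binary rewards, each fixed weighting ascends an increasing transform of the pass probabilities (Davis & Recht, 2025). Anonymous (2026) introduced the family α-GRPO, proved stationarity bounds for fixed and annealed α, and asked whether adaptive tuning of α gives good algorithms. Feedback of this kind is already in use. BNPO adapts its normalizer to the mean and variance of the pass rates (Xiao et al., 2025), and FADE adapts an exponent to the mean reward (Decugis et al., 2026).

Under feedback, each expected step still ascends an increasing surrogate, but the surrogate moves with the policy. We determine how much reward this can cost, and hence how far the guarantees for α-GRPO extend.

### 1.1 SETUP AND REQUIRED BACKGROUND FOR FEEDBACK-TUNED SHAPING

**Setup.** There are $N$ equally likely prompts, finitely many responses, and a binary verifier. The policy $\pi_\theta$, $\theta\in\mathbb R^d$, solves prompt $q$ with probability $\rho_q(\theta)$. For a polynomial $p$ and $x\in[0,1]^N$, write $\langle p\rangle=\frac1N\sum_qp(x_q)$. Functions of $x$ become functions of $\theta$ through $x=\rho(\theta)$. The mean reward is $J=\frac1N\sum_qx_q$.

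A batch consists of $B$ independent prompts $Q_b$, each with $G\ge2$ responses $O_{b,i}$, rewards $R_{b,i}$ and mean reward $\widehat\rho_b$. A positive profile $f$ on $\{1/G,\dots,(G-1)/G\}$ defines the estimator

$$\widehat g^f=\frac1{BG}\sum_{b,i}f(\widehat\rho_b)(R_{b,i}-\widehat\rho_b)\nabla\log\pi_\theta(O_{b,i}\mid Q_b),$$

in which groups with constant reward contribute zero. Its mean is $\frac1N\sum_qw(\rho_q)\nabla\rho_q$, where

$$w(\rho)=\sum_{k=1}^{G-1}w_k\binom{G-2}{k-1}\rho^{k-1}(1-\rho)^{G-1-k},\qquad w_k=\frac{G-1}Gf(k/G)\tag{1}$$

(Davis & Recht, 2025; Anonymous, 2026, Appendix C). We call the $w_k$ the *coefficients* of the weight $w$. Polynomials of this form are linearly independent exactly when their coefficient sequences are. Affine polynomials correspond to affine sequences.

α-GRPO uses $f(\rho)=(\rho(1-\rho))^{\alpha-1}$, so $\alpha=\frac12$ is GRPO and $\alpha=1$ is RLOO up to scale. Let $\widetilde g^\alpha$ be its estimator, scaled so that its weight $\omega_\alpha$ integrates to one. The coefficients of $\omega_\alpha$ are

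$$\frac{e^{(1-\alpha)\ell_k}}{\frac1{G-1}\sum_{k'}e^{(1-\alpha)\ell_{k'}}},\qquad \ell_k=-\log\frac{k(G-k)}{G^2}.\tag{2}$$

Write $\omega_\alpha=1+\mathcal R_\alpha'$ with $\mathcal R_\alpha(0)=0$. Then $\widetilde g^\alpha$ is unbiased for the gradient of $J+\langle\mathcal R_\alpha\rangle$.

**Feedback rules.** A *statistic* is $s=\langle\phi\rangle$, where $\phi$ is a nonconstant polynomial of degree at most $G$. Such quantities are the expected values of functions of a group's success count. A *tuning function* is a compactly supported $\lambda\in C^\infty(\mathbb R)$ that maps the interval $\phi([0,1])$ into $[0,1]$ and has $\lambda'\ne0$ in its interior. For a strength $\delta\in(0,1]$ and deterministic stepsizes $\gamma_t>0$, we study

$$\theta_{t+1}=\theta_t+\gamma_t\,\widetilde g^{\alpha_t}(\theta_t),\qquad\alpha_t=1-\delta\lambda(s(\theta_t)).\tag{3}$$

For example, $s=J$ with $\lambda(J)=1-J$ and $\delta=\frac12$ anneals from GRPO to RLOO as the reward rises.

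Let $g(\theta)$ be the expected update direction in (3). It is encoded by the one-form

$$\xi=\frac1N\sum_q\omega_{1-\delta\lambda(s(x))}(x_q)\,dx_q.$$

When $d=1$, we have $g(\theta)=\xi(\rho'(\theta))$. A path $\chi$ in $(0,1)^N$ is *ascending* if $\xi(\chi')>0$ along it.

**Known guarantees and related work (more in Appendix A).** For constant α, Theorem 8 of Anonymous (2026) bounds the average of $\|g\|^2$ by optimization and noise terms alone. For varying α, their Theorem 9 treats shaping as a bias. Under (3), the one-step inequality behind that theorem, their Equation 31, allows a reward loss of order $\delta^2$ per unit of stepsize. It does not show whether any such persistent loss occurs.

### 1.2 FROM ANNEALING SCHEDULES TO FEEDBACK RULES

The true rate depends on which statistic steers α. Table 1 gives the answer for every statistic. The polynomial $P_1$ in the table is the derivative of $\mathcal R_{1-u}$ at $u=0$.

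**Table 1:** The order $m$. The worst-case rate of reward loss is $\Theta(\delta^{2m})$, with $\delta^\infty:=0$.

| Statistic | $G\le3$ | $G=4,5$ | $G\ge6$ |
|---|---|---|---|
| $\phi'\notin\operatorname{span}\{1,P_1'\}$, e.g. mixed-group fraction | ∞ | 1 | 1 |
| $\phi'\in\operatorname{span}\{1,P_1'\}$, nonconstant | – | ∞ | 2 |
| $\phi'$ constant, i.e. mean reward | ∞ | ∞ | 3 |

Our **main results**, for bounded Lipschitz scores, are as follows.

- For small $\delta$, both the rate of reward loss and the floor for $\|g\|^2$ are $O(\delta^{2m})$, apart from sampling noise (Theorem 6).
- Both orders are attained with four prompts and one parameter. When $m<\infty$, the reward can fall from $1-\varepsilon$ to $\varepsilon$ within total stepsize $O(\delta^{-2m})$ (Theorem 7).
- A determinant test gives log-linear counterexamples for feedback of any strength, including asymmetric profiles and several statistics (Theorem 9 and Corollary 11).
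- A reward-weighted mixture of two fixed estimators has an explicit objective, with guarantees uniform in $G$ (Theorem 10).

## 2 GROUP-SIZE AND STATISTIC EFFECTS ON THE EXPECTED UPDATE

Unless stated otherwise, constants depend only on $G$, $\phi$, $\lambda$ and, where it appears, $\varepsilon$.

### 2.1 EXPANSION AROUND RLOO

By (2), $\mathcal R_{1-u}$ is analytic in $u$ and lies in a finite-dimensional space of polynomials. Expand

$$\mathcal R_{1-u}=uP_1+u^2P_2+u^3P_3+O(u^4),\qquad H_i:=\langle P_i\rangle.$$

With $\lambda=\lambda(s)$, this gives

$$\xi=dJ+\delta\lambda\,dH_1+\delta^2\lambda^2\,dH_2+\delta^3\lambda^3\,dH_3+O(\delta^4).\tag{4}$$

For one-forms, $O(\delta^r)$ means a finite sum $\sum_ic_i\,d\langle p_i\rangle$ with fixed polynomials $p_i$ and coefficients $|c_i|\le C\delta^r$. In particular, such bounds are uniform in $N$.

**Lemma 1 (Available shapes).** *For $G\le3$, every $\mathcal R_\alpha$ vanishes. For $G\in\{4,5\}$, every $\mathcal R_\alpha$ is a multiple of $P_1\neq0$. For $G\ge6$, the polynomials $1,P_1',P_2'$ are linearly independent.*

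*Proof.* The sequence $(\ell_k)$ takes exactly $\lfloor G/2\rfloor$ values. Let $\bar\ell$ be its mean. The coefficients of $\mathcal R_\alpha'$ are a function of $\ell_k$ with mean zero. Those of $P_1'$ are $\ell_k-\bar\ell$, and those of $P_2'$ are $\ell_k^2/2$ plus an affine function of $\ell_k$. On one point, a mean-zero function vanishes. On two points, it is a multiple of $\ell-\bar\ell$. On three or more points, $1,\ell,\ell^2$ are independent. □

We define the **order** $m$ by Table 1. Since $\ell_k=\ell_{G-k}$, the polynomial $P_1'$ is symmetric about $\frac12$. Hence, for $G\ge4$, every statistic whose $\phi'$ is not symmetric has order one. This covers the mixed-group fraction $\phi=1-\rho^G-(1-\rho)^G$, the expected within-group standard deviation, and pass@$k$ for $2\le k\le G$.

### 2.2 AN OBJECTIVE UP TO ORDER m

The update need not be a gradient to make progress. It is enough that a positive multiple of it is one. This can be arranged up to an error of order exactly $\delta^m$.

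**Proposition 2 (Approximate objective).** *There are smooth functions $V$ and $\mu$ of $(\delta,J,s,H_1,H_2)$, with $V=J$ and $\mu=1$ at $\delta=0$, for which the following hold.*

*(i) If $m=\infty$, then $dV=\mu\xi$ and $\mu>0$ for all $\delta\in[0,1]$.*

*(ii) If $m<\infty$, there is a one-form $\zeta=O(1)$, independent of $\delta$, such that*

$$dV-\mu\xi=\delta^m\zeta+O(\delta^{m+1}).\tag{5}$$

*If moreover $N\ge4$, then each level set $\{J=j\}$, $0<j<1$, contains a point of $(0,1)^N$ at which $dJ\wedge d\zeta\ne0$.*

*Proof.* (i) For $G\le3$, take $V=J$ and $\mu=1$. Otherwise $s=c+c_0J+c_1H_1$, and Lemma 1 gives $\xi=dJ+\kappa(s)\,dH_1$. Here $\kappa$ is bounded, smooth in $(\delta,s)$, and zero at $\delta=0$.

Let $V(J,H_1)$ be the value at $h=0$ of the solution of

$$dj/dh=-\kappa(c+c_0j+c_1h),\qquad j(H_1)=J.$$

Since $V$ is constant along solutions, $dV=\mu\xi$ with $\mu=\partial_JV$. This is the derivative of a one-dimensional flow, so it is positive.

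(ii) We use (4) in each of the three cases.

*Order 1.* Take $V=J$ and $\mu=1$. Then $\zeta=-\lambda\,dH_1$, and

$$dJ\wedge d\zeta=-\lambda'\,dJ\wedge ds\wedge dH_1.$$

*Order 2.* Here $s=c+c_0J+c_1H_1$ with $c_1\ne0$. With $\Lambda'=\lambda$, take $V=J+\delta\Lambda(s)/c_1$ and $\mu=1+\delta\lambda c_0/c_1$. Then $dV=\mu\,dJ+\delta\lambda\,dH_1$. Therefore

$$\zeta=-\lambda^2\Big(dH_2+\frac{c_0}{c_1}dH_1\Big),\qquad dJ\wedge d\zeta=-2c_1\lambda\lambda'\,dJ\wedge dH_1\wedge dH_2.$$

*Order 3.* After an affine change of variable, $s=J$. Take

$$V=J+\delta\lambda H_1+\delta^2\big(\lambda^2H_2+\tfrac12\lambda\lambda'H_1^2\big),$$

$$\mu=1+\delta\lambda'H_1+\delta^2\mu_2,\qquad\mu_2=2\lambda\lambda'H_2+\tfrac12(\lambda\lambda')'H_1^2.$$

Differentiation gives

$$dV=\mu\,dJ+\delta\lambda(1+\delta\lambda'H_1)\,dH_1+\delta^2\lambda^2\,dH_2.$$

Subtracting $\mu\xi$ cancels all terms below order three and leaves

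$$\zeta=-\lambda\mu_2\,dH_1-\lambda^2\lambda'H_1\,dH_2-\lambda^3\,dH_3,\qquad dJ\wedge d\zeta=\lambda^2\lambda'\,dJ\wedge dH_1\wedge dH_2.$$

In each case, evaluate the wedge of three differentials on the first three coordinate vectors. The result is $N^{-3}$ times the determinant of three polynomials at $x_1,x_2,x_3$. These polynomials are $1,\phi',P_1'$ for order one, and $1,P_1',P_2'$ otherwise. They are independent, so the determinant is a nonzero polynomial.

Choose $x_1,x_2,x_3$ close to $j$ and off its zero set, and choose the other coordinates so that $J=j$. At this point $ds\neq0$. Thus $s$ is interior to $\phi([0,1])$, and $\lambda\lambda'\ne0$. □

### 2.3 ASCENDING PATHS THAT LOSE REWARD

The last claim of Proposition 2 says that $\zeta$ has nonzero circulation at every reward level. Going around a suitable loop allows $V$ to fall by order $\delta^m$ while the path remains ascending. Repeated loops turn this into a total loss of reward.

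**Proposition 3 (Descent along an ascending path).** *Let $m<\infty$, $N=4$ and $0<\varepsilon\le\frac14$. There are $\delta_0,c,C>0$ and a compact set $\mathcal K\subset(0,1)^4$ with the following property. For each $\delta\le\delta_0$, there is a smooth $\chi:\mathbb R\to\mathcal K$ with $\|\chi'\|,\|\chi''\|\le C$ such that*

$$\xi(\chi')\ge c\,\delta^m\ \text{ on }\mathbb R,\qquad J(\chi(\tau))\ge1-\varepsilon\ \text{ for }\tau\le0,\qquad J(\chi(\tau))\le\varepsilon\ \text{ for }\tau\ge3\delta^{-m}.$$

Appendix B contains the construction.

### 2.4 FEEDBACK OF ARBITRARY STRENGTH

A *general rule* has $D$ statistics $s=(\langle\phi_1\rangle,\dots,\langle\phi_D\rangle)$ and a positive profile $f_s$ that is smooth in $s$ on an open set $U\subset\mathbb R^D$. Let $w_s$ be its weight from (1), and let $\xi=\frac1N\sum_qw_{s(x)}(x_q)\,dx_q$. Define the polynomial

$$\Theta_s(z_1,z_2,z_3)=\sum_{i=1}^D\det\big[\,w_s(z_r),\ \phi_i'(z_r),\ \partial_{s_i}w_s(z_r)\,\big]_{r=1,2,3}.$$

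We call the rule *twisted* on $U$ if both of the following hold:

- **(T1)** The polynomials $w_s,\phi_1',\dots,\phi_D'$ are linearly independent for every $s\in U$.
- **(T2)** We have $\Theta_s\not\equiv0$ for a dense set of $s\in U$.

**Proposition 4 (Every target is reachable).** *Let the rule be twisted on $U$, and let $N\ge2D+3$. Let $\Omega\subset(0,1)^N$ be open and connected, with $s(\Omega)\subset U$. Then any $x^-\in\Omega$ is joined to any $x^+\in\Omega$ by a piecewise smooth path $\chi:[0,1]\to\Omega$ with $\inf\xi(\chi')>0$.*

Appendix C proves this by excluding every hypersurface that could block ascending paths.

## 3 STOCHASTIC OPTIMIZATION ANALYSIS

We now pass from paths to the sampled algorithm. All proofs for this section are in Appendix D.

**Assumption 5.** Every score $\nabla_\theta\log\pi_\theta(o\mid q)$ has norm at most one and is 1-Lipschitz in $\theta$.

This is Assumption 7 of Anonymous (2026) after rescaling $\theta$. Denote the total stepsize and the accumulated noise by

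$$\Gamma_T=\sum_{t<T}\gamma_t,\qquad\Xi_T=\frac1B\sum_{t<T}\gamma_t^2.$$

**Theorem 6 (Upper bounds).** *There are $\delta_0,C>0$ such that, for $\delta\le\delta_0$, $\gamma_t\le1/C$ and every instance satisfying Assumption 5, the iterates (3) obey*

$$\frac1{\Gamma_T}\sum_{t<T}\gamma_t\,\mathbb E\|g(\theta_t)\|^2\le C\Big(\frac{1+\Xi_T}{\Gamma_T}+\delta^{2m}\Big),\tag{6}$$

$$\mathbb EJ(\theta_T)\ge J(\theta_0)-C\big(\delta+\delta^{2m}\Gamma_T+\Xi_T\big).\tag{7}$$

*If $m=\infty$, one may take $\delta_0=1$, and in addition $\mathbb E[1-J(\theta_T)]\le C(1-J(\theta_0)+\Xi_T)$.*

For the mean reward and $G\ge6$, this improves the loss rate from $\delta^2$ to $\delta^6$. The next theorem shows that the exponent cannot be raised for any statistic.

**Theorem 7 (Matching lower bounds).** *Let $m<\infty$ and $0<\varepsilon\le\frac14$. There are $\delta_0,c,C>0$ such that each $\delta\le\delta_0$ admits an instance satisfying Assumption 5, with four prompts, two responses and $d=1$, in which:*

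*(i) $g(\theta)\ge c\,\delta^m$ for every $\theta\in\mathbb R$.*

*(ii) $J(0)\ge1-\varepsilon$. Yet from $\theta_0=0$, for every batch size and all stepsizes $\gamma_t\le1$,*

$$\Gamma_T\ge C\delta^{-2m}\quad\Longrightarrow\quad\mathbb P\big(J(\theta_T)\le\varepsilon\big)\ge1-\varepsilon.$$

Part (i) makes the floor in (6) unavoidable, whichever iterate is returned. For small $\delta$ and $\Xi_T$, inequality (7) forbids the outcome in (ii) until $\Gamma_T$ is of order $\delta^{-2m}$. The worst-case time to collapse is therefore $\Theta(\delta^{-2m})$ in this regime.

The persistent loss is caused by feedback. A deterministic monotone schedule in $[1-\delta,1]$ satisfies (7) without the term $\delta^{2m}\Gamma_T$; see Appendix D.1.

**Remark 8 (Estimated statistics).** Suppose that $s$ is replaced by its estimate from the current batch, clipped to $\phi([0,1])$. Then (6) and (7) hold with $\delta^{2m}+\delta^2/B$ in place of $\delta^{2m}$. Theorem 7 holds whenever $B\ge C\delta^{2-2m}$.

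Without a time bound, the failure extends to strong feedback and to log-linear policies.

**Theorem 9 (Log-linear collapse).** *In the setting of Proposition 4, fix $x^-,x^+\in\Omega$. There is a log-linear policy with $d=1$ that satisfies Assumption 5, has $\rho(\theta)\to x^-$ as $\theta\to-\infty$, and has the following property. For every $\theta_0$, every batch size, and all stepsizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, the iterates $\theta_{t+1}=\theta_t+\gamma_t\widehat g^{f_{s(\theta_t)}}(\theta_t)$ satisfy*

$$\rho(\theta_t)\to x^+\quad\text{almost surely.}$$

Lemma 1 suggests a remedy. For $G\ge6$, moving α changes the shape of $\mathcal R_\alpha$ as well as its amplitude. Mixing two fixed estimators changes only the amplitude.

**Theorem 10 (Reward-driven mixing).** *Fix $G\ge2$ and $\alpha_0\in[0,1]$, and let $H=\langle\mathcal R_{\alpha_0}\rangle$. Use the update direction $J(\theta_t)\,\widetilde g^1+(1-J(\theta_t))\,\widetilde g^{\alpha_0}$. Its mean $g$ satisfies*

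$$\nabla V=e^{-H}g,\qquad V=1-(1-J)e^{-H}.$$

*There is an absolute constant $C$ such that, under Assumption 5 and for $\gamma_t\le1/C$,*

$$\frac1{\Gamma_T}\sum_{t<T}\gamma_t\,\mathbb E\|g(\theta_t)\|^2\le C\,\frac{1+\Xi_T}{\Gamma_T},\qquad\mathbb E[1-J(\theta_T)]\le e\,(1-J(\theta_0))+C\,\Xi_T.$$

## 4 EXAMPLES

We apply Theorem 9 to four rules, with batch averages and moving averages replaced by population values. Let $\mathbf 1$ be the all-ones vector.

**Corollary 11.** *The following rules are twisted. In (a) and (b), the function $a$ is smooth on $(0,1)$ and is not constant on any interval.*

*(a) Reward-driven α-GRPO, $\alpha=a(J)\in[0,1)$, for $G\ge6$.*

*(b) α-GRPO with $\alpha=a(M)\in[0,1]$, where $M$ is the mixed-group fraction, for $G\ge4$.*

*(c) The difficulty schedule of FADE with balanced signs, $f(\widehat\rho)=(1-\widehat\rho)^{1/J-2}$, for $G\ge4$, on each of $\{J<\frac12\}$ and $\{J>\frac12\}$.*

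*(d) BNPO for $G\ge5$, with $f(\widehat\rho)\propto\widehat\rho^{-A_1}(1-\widehat\rho)^{-A_2}$. Here $v$ is the variance of $\widehat\rho$ over prompts and responses, and*

$$(A_1,A_2)=\tfrac13\Big(\frac{J(1-J)}v-1\Big)(J,\,1-J).$$

*Thus, for $0<\varepsilon<\frac14$, Theorem 9 applies with $x^+=\varepsilon\mathbf 1$. One may take $x^-=(1-\varepsilon)\mathbf 1$ in (a), (b) and (d), and $x^-=(\frac12-\varepsilon)\mathbf 1$ in (c). Five prompts suffice for (a)–(c), and seven for (d).*

*Proof.* Multiplying $w_s$ by a smooth positive function of $s$ affects neither condition. For $D=1$, we have $\Theta_s\not\equiv0$ exactly when $w_s,\phi',\partial_sw_s$ are independent.

For $u\ne0$, the functions $1,e^{uy},ye^{uy}$ are independent on any three distinct points. Indeed, by Rolle's theorem a nontrivial combination $c_0e^{-uy}+c_1+c_2y$ has at most two zeros. Taking $y_k=\ell_k$ and $u=1-\alpha$ proves (a), since $a'\ne0$ on a dense set. Taking $y_k=\log(1-k/G)$ and $u=1/J-2$ proves (c).

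In (b), the polynomials $\omega_\alpha$ and $\partial_\alpha\omega_\alpha$ are independent and symmetric about $\frac12$. The polynomial $\phi'$ is nonzero and antisymmetric, so all three are independent.

In (d), take $\phi_1=\rho$ and $\phi_2=\rho^2+\rho(1-\rho)/G$, so that $v=s_2-s_1^2$. Their derivatives span the affine polynomials. The set $U=\{0<v<J(1-J)\}$ contains the image of the open cube, and $s\mapsto(A_1,A_2)$ is a diffeomorphism from $U$ onto $(0,\infty)^2$. The coefficients $w_k\propto k^{-A_1}(G-k)^{-A_2}$ are strictly convex in $k$, which gives (T1).

If $\Theta_s\equiv0$, then $\sum_iw\wedge\phi_i'\wedge\partial_{s_i}w=0$ in the exterior algebra of polynomials. Wedging with $\phi_2'$ and with $\phi_1'$ shows that both $\partial_{s_i}w$ lie in $\operatorname{span}\{w,\phi_1',\phi_2'\}$. Hence so does $\partial_{A_1}w$, and

$$\det\big[\,1,\ k,\ w_k,\ w_k\log k\,\big]_{k=1,\dots,4}=0.$$

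With $w_k=k^{-A_1}(G-k)^{-A_2}$, this determinant is analytic on $\mathbb R^2$. It is nonzero at $(A_1,A_2)=(-2,0)$, because $k^2\log k$ has a positive third difference. Its zero set is therefore nowhere dense, which gives (T2). □

Consider the two natural ways of passing from GRPO to RLOO as the reward rises. Interpolating the exponent, $\alpha=(1+J)/2$, can lose almost all reward when $G\ge6$. Interpolating the normalized estimators increases the expected error by at most a factor $e$, plus noise, for every $G$.

## 5 LIMITATIONS AND FUTURE WORK

Feedback tuning of α costs reward at a worst-case rate of exactly $\delta^2$, $\delta^4$, $\delta^6$ or zero. For $G\ge6$, the mean reward is the safest single statistic, but it too can cause collapse. It remains open how the constants scale with $G$, and how the lag in a moving average changes the order.

**Limitations:** (i) The counterexamples use deliberately conflicting prompts. They limit what can be proved under Assumption 5, and we make no claim about their frequency in language-model training. (ii) The matching rates are asymptotic in $\delta$, and Theorem 9 gives no time bound. (iii) The claims about BNPO and FADE concern the idealized rules in Corollary 11. Clipping, length normalization and adaptive optimizers are not covered.

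## A MORE RELATED WORK

**Objectives of shaping rules.** Davis & Recht (2025) and Thrampoulidis et al. (2026) identify the objectives of fixed rules. Sun et al. (2026) derive distribution-dependent weights by differentiating a utility functional. We ask the converse question of how close a given feedback rule comes to having an objective. The first two cases of Lemma 1 also follow from Proposition 3 of Anonymous (2026).

**Updates that are not gradients.** Nota & Thomas (2020) show that a common discounted policy-gradient update is not a gradient and can converge to the worst policy. Schwab (2026) gives a wedge-product criterion for a length-normalized update to have a potential. In our setting each frozen rule has a potential, and the obstruction comes from switching between rules.

**Borrowed ideas.** The link between nonintegrable one-forms and reachability is classical (Carathéodory, 1909; Chow, 1939; Sussmann, 1973). Ascending cycles are known in consumer theory as Ville cycles (Hurwicz & Richter, 1979). Lemma 12 is the usual biased-SGD estimate; see Ajalloeian & Stich (2020). What is new here is the classification by order, the matching rates, and the application to feedback-tuned shaping.

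## B PROOF OF PROPOSITION 3

**A finite set of loops.** Let $I=[\varepsilon/4,1-\varepsilon/4]$ and $j\in I$. By Proposition 2, $d\zeta$ does not vanish identically on the convex set $\{J=j\}\cap(0,1)^4$. By Stokes' theorem, some small circle in this set has nonzero $\zeta$-integral.

Travel from $j\mathbf 1$ to the circle, go around it sufficiently often in the appropriate direction, and return the same way. After reparametrization, this gives a smooth $y:[0,1]\to\mathbf 1^\perp$, vanishing near both endpoints, with

$$j\mathbf 1+y(t)\in(0,1)^4,\qquad A:=-\int_0^1\zeta_{j\mathbf 1+y(t)}(y'(t))\,dt>1.$$

For a fixed $y$, both conditions are open in $j$. We can therefore cover $I$ by finitely many closed intervals, each served by one loop. All bounds below are uniform over this finite collection.

**Coordinates.** We have $V=J+O(\delta)$ in $C^3$ on a neighborhood of the cube, and $J(y+z\mathbf 1)=z$ for $y\in\mathbf 1^\perp$. For small $\delta$, the implicit function theorem gives a smooth map $X$ with

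$$V(X(y,v))=v,\qquad X(y,v)=y+v\mathbf 1+O(\delta)\ \text{ in }C^2.$$

**One stage.** Fix a smooth $\vartheta\ge0$ with compact support in $(0,1)$ and integral one. Given $v_0\in I$, select its loop $y$ and a number $\sigma\in\{0,A-\frac12\}$. Set

$$v(t)=v_0+\delta^m\int_0^t\Big(\zeta_{v_0\mathbf 1+y}(y')+\tfrac12+\sigma\vartheta\Big),\qquad\chi(t)=X(y(t),v(t)).$$

Then $\chi=v_0\mathbf 1+y+O(\delta)$ and $\chi'=y'+O(\delta)$, and $\chi''$ is bounded. For small $\delta$, the stage stays in a fixed compact subset of $(0,1)^4$. Since $dV(\chi')=v'$, identity (5) yields

$$\mu\,\xi(\chi')=v'-\delta^m\zeta_\chi(\chi')+O(\delta^{m+1})=\delta^m\big(\tfrac12+\sigma\vartheta+O(\delta)\big).$$

As $\mu=1+O(\delta)$, we obtain $\xi(\chi')\ge\delta^m/4$ for small $\delta$.

If $\sigma=A-\frac12$, then $v(1)=v_0$ and the stage is closed. If $\sigma=0$, then $v$ falls by $(A-\frac12)\delta^m$, which lies between $\delta^m/2$ and $C\delta^m$.

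**Concatenation.** Near the ends of every stage, $y=0$ and $v'=\delta^m/2$. Consecutive stages therefore join smoothly.

For $\tau\le0$, repeat the closed stage with $v_0=1-\varepsilon/2$. From $\tau=0$, use falling stages until the starting value is at most $\varepsilon/2$. This takes at most $3\delta^{-m}$ stages, and all starting values lie in $I$ when $\delta$ is small. Then repeat a closed stage forever. In every stage $J(\chi)=v_0+O(\delta)$, which gives the two reward bounds. □

## C PROOF OF PROPOSITION 4

Put $ds_i=\frac1N\sum_q\phi_i'(x_q)\,dx_q$ and $\xi_i=\frac1N\sum_q\partial_{s_i}w_s(x_q)\,dx_q$. Then $d\xi=\sum_ids_i\wedge\xi_i$. For distinct coordinate vectors, it follows that

$$(\xi\wedge d\xi)(e_{q_1},e_{q_2},e_{q_3})=N^{-3}\,\Theta_s(x_{q_1},x_{q_2},x_{q_3}).\tag{8}$$

**No hypersurface is tangent to $\ker\xi$.** Suppose that $\Sigma\subset\Omega$ is such a hypersurface. Both $\xi$ and $d\xi$ restrict to zero on $\Sigma$. Since $\Sigma$ has codimension one, $\xi\wedge d\xi=0$ at each of its points.

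Consider the $N\times(D+1)$ matrix with rows $(w_s(x_q),\phi_1'(x_q),\dots,\phi_D'(x_q))$. Let $r$ be its largest rank on $\Sigma$. Shrink $\Sigma$ so that a fixed set of $r$ rows is a basis of the row space throughout.

The kernel of $d(s|_\Sigma)$ consists of the linear relations among the rows. It has dimension $N-r$ and projects isomorphically onto the coordinates outside the chosen set. By the constant rank theorem, these $N-r$ coordinates can be varied freely in an open set, while staying in $\Sigma$ and keeping $s$ fixed.

If $r\le D$, at least $D+1$ coordinates are free. By (T1), the determinant of their rows is a nonzero polynomial in them. We can make it nonzero, which contradicts the maximality of $r$.

Hence $r=D+1$, and $s|_\Sigma$ has rank $(N-1)-(N-r)=D$. Its image is open, so by (T2) it contains a value with $\Theta_s\not\equiv0$. On that fiber, $N-D-1\ge3$ coordinates are free. We can choose three of them to make (8) nonzero, a contradiction.

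**Paths tangent to $\ker\xi$.** We use the orbit theorem (Sussmann, 1973). For a family of smooth vector fields, the set reachable from a point by finitely many forward or backward flows is an immersed submanifold, and all the fields are tangent to it.

Apply this on $\Omega$ to the fields

$$Y_q=e_q-\frac{w_s(x_q)}{w_s(x_N)}\,e_N,\qquad q<N,$$

which span $\ker\xi$. Each orbit has dimension $N-1$ or $N$, and the first possibility was just excluded. All orbits are therefore open. Since $\Omega$ is connected, there is only one.

**Ascending paths.** Choose $\eta>0$ so that the sup-norm ball of radius $2\eta$ about $x^+$ lies in $\Omega$. Join $x^-$ to $x^+-\eta\mathbf 1$ by flows of the fields $\pm Y_q$.

Now add a small positive multiple of $e_N$ to each of these fields. Because $w_s>0$, the new path is ascending. By continuous dependence, it stays in $\Omega$ and ends within $\eta/2$ of $x^+-\eta\mathbf 1$ in the sup norm. The segment from there to $x^+$ increases every coordinate, so it is ascending too. Compactness gives $\inf\xi(\chi')>0$. □

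## D CONVERGENCE ANALYSIS DETAILS

We use the following facts from Anonymous (2026, Lemmas 13, 14, 16 and Theorem 15). Under Assumption 5, each $\nabla\rho_q$ has norm at most one and is 2-Lipschitz. For all $G\ge2$ and $\alpha\in[0,1]$, the gradient of $J+\langle\mathcal R_\alpha\rangle$ has norm at most 4 and is 24-Lipschitz. The variance of $\widetilde g^\alpha$ is at most $16/B$.

### D.1 UPPER BOUNDS

**Lemma 12.** *Suppose that $V$ is $L$-smooth, and that the update direction has conditional mean $g$ and variance at most $\sigma^2$. Suppose also that $\|\nabla V-\mu g\|\le\beta$ for a scalar function $\mu\ge1/K>0$. If $\gamma_t\le1/(2KL)$, then*

$$\mathbb E[V(\theta_{t+1})\mid\theta_t]\ge V(\theta_t)+\frac{\gamma_t}{2K}\|g\|^2-K\gamma_t\beta^2-\frac{L\gamma_t^2\sigma^2}2.$$

*Proof.* Smoothness bounds the expected increment below by $\gamma_t\nabla V\cdot g-\frac L2\gamma_t^2(\|g\|^2+\sigma^2)$. Moreover,

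$$\nabla V\cdot g\ge\frac{\|g\|^2}K-\beta\|g\|\ge\frac{3\|g\|^2}{4K}-K\beta^2.$$

The stepsize condition gives $\frac L2\gamma_t^2\le\gamma_t/(4K)$. □

*Proof of Theorem 6.* Take $V$ and $\mu$ from Proposition 2. Every average $\langle p\rangle$ has a bounded Lipschitz gradient in $\theta$, with constants depending only on $p$. Hence $V$ is bounded and $C$-smooth, uniformly in $\delta$, $N$ and $d$. We also have

$$|V-J|\le C\delta,\qquad\|\nabla V-\mu g\|\le C\delta^m.$$

For small $\delta$, we have $\mu\ge\frac12$. Summing Lemma 12 gives

$$\mathbb EV(\theta_T)\ge V(\theta_0)+c\sum_{t<T}\gamma_t\,\mathbb E\|g(\theta_t)\|^2-C\delta^{2m}\Gamma_T-C\,\Xi_T,$$

which implies (6) and (7).

If $m=\infty$, compactness bounds $\mu$ and $\omega_\alpha$ between positive constants for all $\delta\le1$. Integrating $dV=\mu\xi$ along the segment from $x$ to $\mathbf 1$ gives

$$c(1-J(x))\le V(\mathbf 1)-V(x)\le C(1-J(x)).$$

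Together with the summed inequality, this proves the last claim. □

For a deterministic monotone schedule in $[1-\delta,1]$, apply Lemma 12 at step $t$ to $J+\langle\mathcal R_{\alpha_t}\rangle$, with $\beta=0$. Each such function is within $C\delta$ of $J$. Passing to the next one costs at most $C|\alpha_{t+1}-\alpha_t|$, and these costs sum to at most $C\delta$. Thus $\mathbb EJ(\theta_T)\ge J(\theta_0)-C(\delta+\Xi_T)$.

*Proof of Theorem 10.* The mean update is $g=\nabla J+(1-J)\nabla H$, so differentiating $V$ gives $\nabla V=e^{-H}g$. By convexity, the variance is at most $16/B$.

The function $\rho+\mathcal R_{\alpha_0}(\rho)$ is increasing and fixes $0$, $\frac12$ and $1$. Hence $|H|\le\frac12$. The facts quoted above now bound the smoothness of $V$ by an absolute constant. Apply Lemma 12 with $\beta=0$ and $K=\sqrt e$, sum over $t$, and use

$$e^{-1/2}(1-J)\le1-V\le e^{1/2}(1-J).\qquad\square$$

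### D.2 LOWER BOUNDS

*Proof of Theorem 7.* Take $\chi$ from Proposition 3. Let the correct response to prompt $q$ have probability $\chi_q(\theta/K)$, and let the other response be incorrect. The path stays in a fixed compact subset of the open cube and has two bounded derivatives. Assumption 5 therefore holds for a large constant $K$ independent of $\delta$. Since $g(\theta)=\xi(\chi')/K$, part (i) follows.

For (ii), we have $\theta_T\ge c\delta^m\Gamma_T+M_T$, where $M_T$ is a martingale with $\mathbb EM_T^2\le16\Gamma_T$. The reward is at most $\varepsilon$ whenever $\theta_T\ge3K\delta^{-m}$. Suppose that $\Gamma_T\ge C\delta^{-2m}$ with $cC\ge6K$. Then $J(\theta_T)>\varepsilon$ requires $M_T\le-\frac12c\delta^m\Gamma_T$. By Chebyshev's inequality, this has probability at most

$$\frac{64}{c^2\delta^{2m}\Gamma_T}\le\frac{64}{c^2C},$$

which is at most $\varepsilon$ for large $C$. □

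*Proof of Remark 8.* Write $\phi(\rho)=\mathbb E\,\psi(\mathrm{Bin}(G,\rho))$. Let $\widehat s$ be the clipped batch average of $\psi$ over the success counts. Then $\mathbb E|\widehat s-s|^2\le C/B$.

For every realized batch, $\widetilde g^\alpha$ is $C$-Lipschitz in $\alpha\in[0,1]$. Replacing $s$ by $\widehat s$ thus changes the update direction by a vector with second moment at most $C\delta^2/B$. The variance remains $O(1/B)$, and the mean changes by at most $C\delta/\sqrt B$.

Lemma 12 applies to the new mean with $\beta=C(\delta^m+\delta/\sqrt B)$, which gives the upper bounds. If $B\ge C\delta^{2-2m}$ for large $C$, the drift in Theorem 7 is at least $c\delta^m/2$, and its proof goes through. □

*Proof of Theorem 9.* Take $\chi$ from Proposition 4, with $\xi(\chi')\ge c>0$. Its Bernstein polynomial is

$$\chi^{(n)}(p)=\sum_{l=0}^n\binom nlp^l(1-p)^{n-l}\chi(l/n).$$

It has the same endpoints as $\chi$. Since $\chi$ is Lipschitz, the uniform distance between the two paths is $O(n^{-1/2})$. Thus $\chi^{(n)}$ lies in $\Omega$ for large $n$.

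Differentiation gives $(\chi^{(n)})'(p)=\mathbb E\chi'(\tau)$. Here $n\tau$ is the sum of a $\mathrm{Bin}(n-1,p)$ variable and an independent uniform variable on $[0,1]$. In particular, $\mathbb E|\tau-p|=O(n^{-1/2})$ uniformly in $p$. The coefficients of $\xi$ are Lipschitz near the path, so for large $n$,

$$\xi_{\chi^{(n)}(p)}\big((\chi^{(n)})'(p)\big)\ge\mathbb E\,\xi_{\chi(\tau)}(\chi'(\tau))-O(n^{-1/2})\ge c/2.$$

Fix such an $n$. Let responses be pairs $(l,y)\in\{0,\dots,n\}\times\{0,1\}$, with reward $y$ and

$$\pi_\theta(l,y\mid q)\propto\binom nl\,\chi_q(l/n)^y\,(1-\chi_q(l/n))^{1-y}\,e^{\theta l/n}.$$

This policy is log-linear. With $p=1/(1+e^{-\theta/n})$, its score is $l/n-p$, so Assumption 5 holds. Its pass probabilities are $\rho(\theta)=\chi^{(n)}(p)$. The expected update is therefore continuous and satisfies

$$g(\theta)\ge\frac{c\,p(1-p)}{2n}>0\qquad\text{for all }\theta.$$

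The sampled update directions are uniformly bounded, because $\chi^{(n)}$ has compact image in $\Omega$. Write

$$\theta_T=\theta_0+\sum_{t<T}\gamma_tg(\theta_t)+M_T.$$

Since $\sum\gamma_t^2<\infty$, the martingale $M_T$ is bounded in $L^2$ and converges almost surely. The drift sum is increasing. If it were bounded, $\theta_t$ would converge to a finite point, where $g>0$. This contradicts $\sum\gamma_t=\infty$. Hence $\theta_t\to+\infty$, and $\rho(\theta_t)\to\chi^{(n)}(1)=x^+$ almost surely. □
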